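\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Intf}[1]{\mathtt{E}_{#1}}
\newcommand{\Efin}{\mathcal E_{\mathrm{fin}}}
\newcommand{\Ecnt}{\mathcal E_{\mathrm{cnt}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

\title{Expectations of finite envelopes: how large must the index set of a lower-$C^2$ integrand be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

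\begin{document}
\maketitle

\begin{abstract}
A lower-$C^2$ normal integrand is a maximum of $C^2$ functions, with an integrable Hessian bound, over a compact random index set. We ask whether taking expectations allows this set to be small. On the line, two indices produce every lower-$C^2$ function. In each dimension $d\geq2$, we show that $m+1$ indices produce strictly more expected functionals than $m$, and countably many produce strictly more than finitely many. We also construct a strongly convex function with Lipschitz gradient that requires uncountable index sets around every point. We then quantify the obstruction. With $m$ indices and expected curvature modulus at most $\lambda$, the worst-case error in approximating a convex $1$-Lipschitz function on the unit ball has exact order $m^{-2/d}/(1+\lambda)$, which a single deterministic maximum already attains. The results apply to linear recourse and to partial-label regression. They also show that, in dimension at least three, Minkowski sums of arbitrarily many polytopes with $m$ vertices have the same worst-case approximation order as one such polytope.
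\end{abstract}

\section{Introduction}

The objective of a stochastic program is typically an average
\[
x\mapsto\Intf{\varphi}(x):=\int_\Xi\varphi_\xi(x)\,\Pp(d\xi)
\]
of nonsmooth sample functions. Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en \cite{AJPT} introduced the class of \emph{lower-$C^2$ normal integrands}, given locally by
\begin{equation}\label{eq:intro}
\varphi_\xi(x)=\max_{t\in C(\xi)}g(\xi,t,x),\qquad \|\nabla_x^2g(\xi,t,x)\|\leq\varrho(\xi),
\end{equation}
with $C(\xi)$ compact and $\varrho$ integrable. They proved that these are exactly the convex integrands minus a random quadratic. The index set built in their proof is the graph of a subdifferential, so it is uncountable. In many models it is finite: it lists the bases of a linear program or, in the upper-$C^2$ version with a minimum, a few candidate labels.

This work asks whether anything is lost by using only small index sets, once the expectation has been taken. There are reasons to think that nothing is. A convex function of one variable is a mixture of hinge functions, a fact used for simple recourse in \cite{KSV}. In any dimension the Euclidean norm is an average of maxima of two linear functions. Moreover, the probability space is arbitrary, the pieces may be curved, and their number may be random and unbounded.

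The closest earlier results concern affine pieces. In dimension at least three, Minkowski sums of polytopes with a bounded number of vertices are not dense among convex bodies (see \cite{Shephard63,Shephard64} and \cite[Chapter~3]{Schneider}). In dimension at least two, extremal convex functions are dense \cite{Johansen,Bronshtein}. These results give no rate. Extremality is also destroyed by curvature, since a smooth partition of unity splits any lower-$C^2$ function into lower-$C^2$ summands. Indecomposable subdifferentials remain an obstruction when $d\geq3$, but they say nothing about differentiable functions, and they cannot rule out three indices in the plane. Sharp rates are known for a \emph{single} maximum. They go back to \cite{Dudley,BI}; for semiconvex functions see, e.g., \cite{GMQ} and the recent Sobolev bounds in \cite{PK}. Such lower bounds do not pass to averages: a positive definite quadratic is a worst case for one maximum of affine functions, yet on a ball it is exactly an average of maxima of two.

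We show that the answer is negative in every dimension $d\geq2$. The classes of expected functionals generated by $1,2,3,\dots$, finitely many and countably many indices are all different (Theorem~\ref{thm:hierarchy}). The largest of them still misses a strongly convex function with Lipschitz gradient (Theorem~\ref{thm:countable}). Finally, averaging improves the worst-case approximation power of $m$ pieces by at most a dimensional constant, uniformly in $m$ and in the curvature allowed (Theorem~\ref{thm:rate}). To our knowledge, this last statement is new even for affine pieces.

Section~\ref{sec:prelim} defines the classes and gathers tools from convex analysis. Sections~\ref{sec:hierarchy} and~\ref{sec:countable} treat finite and countable index sets, and Section~\ref{sec:rate} determines the approximation order. Section~\ref{sec:app} gives three applications.

\section{Notation and preliminaries}\label{sec:prelim}

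We write $\B_r(x)$ and $\B_r[x]$ for open and closed Euclidean balls, $\B:=\B_1[0]$, and $|A|$ for the Lebesgue outer measure of $A$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. We fix a smooth even probability density $\theta$ supported in $\B$, and put $\theta_s:=s^{-d}\theta(\cdot/s)$.

\subsection{Second derivatives of convex functions}

Let $\psi$ be convex on an open convex set. Its distributional Hessian $D^2\psi$ is a Radon measure with positive semidefinite values, whose trace we denote by $\Delta\psi$. Consider the Lebesgue decomposition
\[
D^2\psi=\nabla^2\psi\,dx+D^2_s\psi .
\]
By Alexandrov's theorem, $\psi$ has a second-order expansion with Hessian $\nabla^2\psi(x)$ at almost every $x$ \cite[Chapter~6]{EG}. Alberti's theorem \cite{Alberti} says that the singular part of the derivative of a map of bounded variation has a density of rank one with respect to its total variation. Applied to $\nabla\psi$, it gives
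\begin{equation}\label{eq:rankone}
D^2_s\psi=nn^\top\sigma
\end{equation}
for a nonnegative Radon measure $\sigma$ and a Borel field $n$ of unit vectors.

We will use the following standard estimate.

\begin{lemma}\label{lem:osc}
If $\psi$ is convex on $\B_{2t}(p)$, then $\diam\partial\psi(\B_t[p])\leq Ct^{1-d}\Delta\psi(\B_{2t}(p))$.
\end{lemma}

\begin{proof}
We may assume $p=0$ and $\psi\geq0=\psi(0)$. Let $R:=3t/2$. For a smooth convex function, the divergence theorem gives
\[
\Delta\psi(\B_R[0])\geq\frac1R\int_{\|z\|=R}\big(\psi(z)-\psi(0)\big)\,d\mathcal H^{d-1}(z),
\]
and mollification extends this inequality to our $\psi$. If $v\in\partial\psi(y)$ and $\|y\|\leq t$, then $\psi(z)\geq\langle v,z\rangle-t\|v\|$. This is at least $t\|v\|/4$ on a fixed fraction of the sphere. Hence the right-hand side is at least $ct^{d-1}\|v\|$.
\end{proof}

\subsection{Representations by lower-$C^2$ integrands}

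Let $V\subset\R^d$ be compact and convex with nonempty interior. An \emph{envelope} on $V$ with \emph{index set} $T$ and \emph{modulus} $\varrho$ is a function $\max_{t\in T}g(t,\cdot)$, where $T$ is a compact metric space, the maps $g$, $\nabla_xg$ and $\nabla_x^2g$ are continuous on $T\times V$, and $\|\nabla_x^2g\|\leq\varrho$. If $t$ attains the maximum at $x$, we call $t$ \emph{active} and $\nabla_xg(t,x)$ an \emph{active gradient} at $x$.

\begin{definition}[Representations and the associated classes]\label{def:classes}
A \emph{representation} of $f$ on $V$ consists of a complete probability space and a lower-$C^2$ normal integrand $\varphi$ \cite[Definition~2.4]{AJPT} such that:
\begin{enumerate}[label=(\roman*)]
\item each $\varphi_\xi$ is an envelope \eqref{eq:intro} on $V$, with data depending measurably on $\xi$;
\item the \emph{expected modulus} $\lambda:=\E\varrho$ is finite;
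\item $\varphi(\cdot,x)$ is integrable and $\Intf{\varphi}(x)=f(x)$ for every $x\in V$.
\end{enumerate}
We write $f\in\mathcal E_m(\bar x)$, $f\in\Efin(\bar x)$ or $f\in\Ecnt(\bar x)$ if $f$ has a representation on a neighborhood of $\bar x$ in which, almost surely, $C(\xi)$ has at most $m$ points, is finite, or is at most countable, respectively.
\end{definition}

Without a restriction on $C(\xi)$ one obtains exactly the functions that are lower-$C^2$, that is, convex minus a quadratic, near $\bar x$ \cite[Theorem~3.1]{AJPT}. Each class is preserved by adding a $C^2$ function, by restricting to an affine subspace through $\bar x$, and by adding dummy variables.

Given a representation, we always set
\begin{equation}\label{eq:psi}
\psi_\xi:=\varphi_\xi+\tfrac12\varrho(\xi)\|\cdot\|^2,
\qquad\text{so that}\qquad
\E\psi_\xi=f+\tfrac12\lambda\|\cdot\|^2 .
\end{equation}
This is a convex envelope with modulus $2\varrho(\xi)$. On compact subsets of $\inter V$, its supremum norm and its Lipschitz constant are dominated by integrable functions \cite[Proposition~2.3]{AJPT}. Expectation therefore commutes with directional derivatives and with integration against test functions. Active gradients at $x\in\inter V$ belong to $\partial\varphi_\xi(x)=\partial\psi_\xi(x)-\varrho(\xi)x$. Our impossibility proofs use the measurability of $\varphi$ and $\varrho$ only, and not that of $C$ and $g$.

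\begin{example}[One variable]\label{ex:line}
Suppose that $\psi=f+\frac\varrho2x^2$ is convex near a compact interval $V$. Then $\psi(x)=\ell(x)+\int_V(x-t)_+\,\mu(dt)$ on $V$, where $\ell$ is affine and $\mu$ is the restriction of $D^2\psi$ to $V$. If $\mu=0$, then $f$ is quadratic. Otherwise, draw $\xi$ from $\mu/\mu(V)$ and take
\[
\varphi_\xi(x)=\ell(x)-\tfrac\varrho2x^2+\mu(V)\max\{0,x-\xi\}.
\]
Thus $\mathcal E_2(\bar x)$ contains every lower-$C^2$ function when $d=1$.
\end{example}

Where the expectation is affine, the sample gradients vary slowly in mean.

\begin{lemma}\label{lem:cell}
Consider a representation of $f$ on $V\subset\R^2$ with expected modulus $\lambda$. Suppose that $f$ is affine, with gradient $p$, on a nonempty open convex set $W$ with $\cl W\subset\inter V$. Then there is a $5\lambda$-Lipschitz map $G:\cl W\to L^1_\Pp(\R^2)$ such that, for each $x\in\cl W$, we have $\E G(x)=p$ and $G(x)$ is almost surely an active gradient of $\varphi_\xi$ at $x$.
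\end{lemma}

\begin{proof}
Let $x\in W$. The nonnegative variables $\psi_\xi'(x;e_i)+\psi_\xi'(x;-e_i)$, $i=1,2$, have mean zero. So $\psi_\xi$ is almost surely differentiable at $x$, and $G(x):=\nabla\varphi_\xi(x)$ is an active gradient with mean $p$.

Let $r:=\|y-x\|$ satisfy $\B_{2r}[x]\subset W$. The function $D(z):=\psi_\xi(z)-\psi_\xi(x)-\langle\nabla\psi_\xi(x),z-x\rangle$ is convex and nonnegative, so
\[
r|\partial_iD(y)|\leq D(y+re_i)+D(y-re_i).
\]
Since $\E D(z)=\frac\lambda2\|z-x\|^2$ on $W$, the right-hand side has mean $2\lambda r^2$. Hence $\E\|\nabla\psi_\xi(y)-\nabla\psi_\xi(x)\|\leq4\lambda r$ and $\E\|G(y)-G(x)\|\leq5\lambda r$. Subdividing segments gives this bound throughout $W$, and $G$ extends continuously to $\cl W$. At a boundary point $x$, the variable $G(x)$ is the almost sure limit of $G(x_j)$ for some sequence $x_j\to x$ in $W$. It is an active gradient because $C(\xi)$ is compact and $g,\nabla_xg$ are continuous.
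\end{proof}

\section{The hierarchy of finite index sets}\label{sec:hierarchy}

Every polygon is a Minkowski sum of triangles and segments \cite[Section~3.2]{Schneider}. A polyhedral convex function on the plane therefore belongs to $\mathcal E_3(\bar x)$ for every $\bar x$. Nevertheless, the hierarchy does not stop at three. Our proof adapts the chains of triangles used to establish indecomposability of polytopes \cite{Shephard63}, with Lemma~\ref{lem:cell} controlling the error due to curvature.

\begin{theorem}[Strictness of the hierarchy]\label{thm:hierarchy}
Let $d\geq2$ and $\bar x\in\R^d$.
\begin{enumerate}[label=(\alph*)]
\item For every $m\geq1$, some maximum of $m+1$ functions of class $C^\infty$ is not in $\mathcal E_m(\bar x)$. In particular, $\mathcal E_m(\bar x)\subsetneq\mathcal E_{m+1}(\bar x)$.
\item $\bigcup_m\mathcal E_m(\bar x)\subsetneq\Efin(\bar x)$.
\item $\Efin(\bar x)\subsetneq\Ecnt(\bar x)$.
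\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to take $d=2$ and $\bar x=0$. Put $t_n:=4^{-n}$, $z_n:=(t_n,t_n^2)$, and
\[
\ell_n(x):=(t_{n-1}+t_n)x_1-t_{n-1}t_n-x_2,\qquad L_0:=0,\qquad L_n:=2^{-n}\ell_n\quad(n\geq1).
\]
Let $p_n:=\nabla L_n$ and, for $2\leq N\leq\infty$, let $P_N:=\sup_{n\leq N}L_n$.

We first describe the representations of $P_N$. Take one on $\B_{2r}[0]$, with expected modulus $\lambda$. Let $W_i$ be the interior of $\{x\in\B_r(0):P_N(x)=L_i(x)\}$. When $W_i\neq\emptyset$, let $G_i$ be the map given by Lemma~\ref{lem:cell}.

Fix $1\leq n<N$ with $z_n\in\B_r(0)$. The value $\ell_i(z_n)=-(t_n-t_{i-1})(t_n-t_i)$ vanishes for $i=n,n+1$, and is at most $-(3t_n/4)^2$ otherwise. Since the $\ell_i$ are uniformly Lipschitz, $P_N=\max\{L_0,L_n,L_{n+1}\}$ near $z_n$. The vectors $p_n,p_{n+1}$ are linearly independent, so $W_0,W_n,W_{n+1}$ meet pairwise along three edges issuing from $z_n$.

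Let $x\neq z_n$ be close to $z_n$ on the edge between two of these cells $W_i,W_j$, and let $\tau\perp p_i-p_j$ be a unit vector. The width of $\partial\varphi_\xi(x)$ in the direction $\tau$ has mean $P_N'(x;\tau)+P_N'(x;-\tau)=0$. Hence $G_i(x)-G_j(x)$ is almost surely parallel to $p_i-p_j$. By continuity the same holds at $z_n$. The three resulting relations, together with the independence of $p_n$ and $p_{n+1}$, give a single random variable $c_n$ such that
\begin{equation}\label{eq:triangle}
G_n(z_n)-G_0(z_n)=c_np_n,\qquad G_{n+1}(z_n)-G_0(z_n)=c_np_{n+1},\qquad\E c_n=1 .
\end{equation}
If $n+1<N$, we compare $G_{n+1}-G_0$ at $z_n$ and $z_{n+1}$ to obtain
\begin{equation}\label{eq:chain}
\E|c_{n+1}-c_n|\leq\frac{10\lambda\|z_{n+1}-z_n\|}{\|p_{n+1}\|}\leq40\lambda\,2^{-n}.
\end{equation}

We now prove (c). Since $L_n\to L_0$, the function $P_\infty$ is an envelope with a countable compact index set. Suppose that $P_\infty\in\Efin(0)$. Then \eqref{eq:triangle} and \eqref{eq:chain} hold for all large $n$. So $c_n$ converges almost surely and in $L^1$ to a variable $c_\infty$ with mean one. On the other hand, \eqref{eq:triangle} places $c_np_n$ within distance $2\varrho(\xi)\|z_n\|$ of the finite set
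\[
\{\nabla_xg(\xi,t,0)-\nabla_xg(\xi,t',0):t,t'\in C(\xi)\}.
\]
As $c_np_n\to0$, the nearest point of this set is eventually $0$. Thus $|c_n|2^{-n}\leq4\varrho(\xi)4^{-n}$ for large $n$. This gives $c_\infty=0$ almost surely, a contradiction.

Next, we claim that for each $m\geq2$ there is $\lambda_m>0$ such that
\begin{equation}\label{eq:price}
\text{every representation of $P_m$ on $\B$ with at most $m$ indices has }\lambda\geq\lambda_m .
\end{equation}
Take $r=1/2$ above, and set $Y_0:=G_0(z_1)$, $Y_1:=G_1(z_1)$ and $Y_i:=G_i(z_{i-1})$ for $2\leq i\leq m$. By \eqref{eq:triangle}, \eqref{eq:chain} and the Lipschitz property of $G_0$, the errors $R_i:=Y_i-Y_0-c_1p_i$ satisfy $\E\|R_i\|\leq C\lambda$. Almost surely, two of the $m+1$ vectors $Y_i$ are gradients of the same piece, at points of $\B_{1/2}(0)$. They differ by at most $\varrho(\xi)$, and hence
\[
|c_1|\min_{0\leq i<j\leq m}\|p_i-p_j\|\leq\varrho(\xi)+\sum_{i=0}^m\|R_i\| .
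\]
Taking expectations proves \eqref{eq:price}.

It remains to deduce (a) and (b). For $m=1$, the function $|x_1|$ proves (a), because members of $\mathcal E_1(0)$ have linear directional derivatives. For the other cases, choose $y_k\to0$ and nonnegative $\chi_k\in C_c^\infty(\R^2)$ with disjoint supports and $\chi_k=1$ near $y_k$. Given integers $N_k\geq2$, define
\[
f_k(x):=\alpha_k\delta_k\,\chi_k(x)\,P_{N_k}\Big(\frac{x-y_k}{\delta_k}\Big),\qquad f:=\sum_{k\geq1}f_k .
\]
The function $f_k$ is the maximum, over $0\leq i\leq N_k$, of
\[
g_{k,i}(x):=\alpha_k\chi_k(x)\big(\langle p_i,x-y_k\rangle+\delta_kL_i(0)\big).
\]
First choose $\alpha_k>0$ so that $\|g_{k,i}\|_{C^{k+2}}\leq2^{-k}$ for all $i$ and all $\delta_k\leq1$. Then choose $\delta_k\in(0,1]$ so that $\chi_k=1$ on $\B_{\delta_k}[y_k]$ and $\delta_k/\alpha_k\leq\lambda_{N_k}/k$.

Suppose that $f$ has a representation near $0$ with at most $m$ indices and expected modulus $\lambda$. For large $k$, the identity $P_{N_k}(y)=f(y_k+\delta_ky)/(\alpha_k\delta_k)$ on $\B$ gives a representation of $P_{N_k}$ with at most $m$ indices and expected modulus at most $\lambda\lambda_{N_k}/k$. This contradicts \eqref{eq:price} whenever $N_k\geq m$ for all large $k$.

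If $N_k=m$ for all $k$, then $f=\max_i\sum_kg_{k,i}$ by disjointness of the supports, which proves (a). If $N_k=k+1$, then $f$ belongs to no $\mathcal E_m(0)$. It belongs to $\Efin(0)$, as one sees by drawing $2^kf_k$ with probability $2^{-k}$. This proves (b).
\end{proof}

\section{Countable index sets and functions with Lipschitz gradient}\label{sec:countable}

The examples of Section~\ref{sec:hierarchy} have kinks. Here we find an obstruction that applies to differentiable functions. It says that the curvature of a countable envelope cannot be systematically smaller on thin, evenly spread parallel strips than it is on average. We write $\partial_\nu^2\psi:=\langle\nu,D^2\psi\,\nu\rangle$.

\begin{proposition}[Semicontinuity on strips]\label{prop:strips}
Let $\psi$ be a convex envelope on $V\subset\R^2$ with an at most countable index set. All but countably many unit vectors $\nu$ have the following property. Let $\nu_j\to\nu$ be unit vectors, and let $w_j\geq0$ be smooth functions of $\langle\nu_j,x\rangle$ such that $\int\zeta w_j\,dx\to\int\zeta\,dx$ for all $\zeta\in C_c(\R^2)$. Then
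\begin{equation}\label{eq:strips}
\liminf_{j\to\infty}\int\chi w_j\,d(\partial_\nu^2\psi)\geq\int\chi\,d(\partial_\nu^2\psi)
\qquad\text{for all }0\leq\chi\in C_c^\infty(\inter V).
\end{equation}
\end{proposition}

\begin{proof}
By the portmanteau theorem,
\begin{equation}\label{eq:portmanteau}
\int\zeta w_j\,dx\to\int\zeta\,dx
\end{equation}
for every bounded, compactly supported Borel function $\zeta$ that is continuous almost everywhere.

We first show that $\nabla^2\psi$ has a bounded version that is continuous almost everywhere. Write $\psi=\max_{t\in T}g(t,\cdot)$ and $Z_t:=\{\psi=g(t,\cdot)\}$. At a density point of $Z_t$ where $\psi$ has a second-order expansion, $\nabla^2\psi=\nabla_x^2g(t,\cdot)$. Since $T$ is countable, outside one null set $N$ this equality holds for every active $t$. Enumerate $T$, let $t(x)$ be the first index active at $x$, and put $R(x):=\nabla_x^2g(t(x),x)$. If $x_j\to x\notin N$, every cluster point of $t(x_j)$ in the compact set $T$ is active at $x$. Thus $R(x_j)\to R(x)$, and $R$ is the required version.

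By \eqref{eq:portmanteau}, it now suffices to prove \eqref{eq:strips} for the singular part $nn^\top\sigma$ in \eqref{eq:rankone}. We exclude the countably many $\nu$ with $\sigma(\{n=\pm\nu\})>0$. Choose unit vectors $\tau_j\perp\nu_j$ converging to $\tau\perp\nu$. Then $\langle n,\tau\rangle\neq0$ holds $\sigma$-almost everywhere.

For a smooth function $b$, set $v_j:=\chi(2b\nu-b^2\tau_j)$ and $v:=\chi(2b\nu-b^2\tau)$. Since $w_j$ is constant in the direction $\tau_j$, integration by parts gives
\[
\int w_j\langle v_j,D^2\psi\,\tau_j\rangle=-\int w_j\langle\partial_{\tau_j}v_j,\nabla\psi\rangle\,dx
\;\longrightarrow\;-\int\langle\partial_\tau v,\nabla\psi\rangle\,dx=\int\langle v,D^2\psi\,\tau\rangle .
\]
Here we used $v_j\to v$ in $C^1$ and \eqref{eq:portmanteau}, which applies because a Borel selection of $\partial\psi$ is locally bounded and continuous almost everywhere. The same convergence holds with $R\,dx$ in place of $D^2\psi$, and therefore also with $nn^\top\sigma$. Using
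\[
\langle n,\nu\rangle^2\geq2b\langle n,\nu\rangle\langle n,\tau_j\rangle-b^2\langle n,\tau_j\rangle^2,
\]
we conclude that
\[
\liminf_{j\to\infty}\int\chi w_j\langle n,\nu\rangle^2\,d\sigma
\geq\int\chi\langle n,\nu\rangle^2\,d\sigma-\int\chi\big(\langle n,\nu\rangle-b\langle n,\tau\rangle\big)^2\,d\sigma .
\]
The quotient $\langle n,\nu\rangle/\langle n,\tau\rangle$ belongs to $L^2(\chi\langle n,\tau\rangle^2\sigma)$, where smooth functions are dense. So the last integral can be made arbitrarily small.
\end{proof}

To violate \eqref{eq:strips} with a bounded Hessian, we superpose one-dimensional oscillations at widely separated scales. This is the usual laminate construction (see, e.g., \cite{Muller}), performed along a dense sequence of directions.

\begin{theorem}[Uncountable index sets are necessary]\label{thm:countable}
Let $d\geq2$ and $\varepsilon\in(0,1)$. There is a function $f:\R^d\to\R$ with Lipschitz gradient such that
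\[
(1-\varepsilon)I\preceq\nabla^2f\preceq(1+\varepsilon)I\quad\text{almost everywhere},
\]
and $f\notin\Ecnt(\bar x)$ for every $\bar x\in\R^d$.
\end{theorem}

\begin{proof}
We first construct a function $u$ on $\R^2$. Let $(\nu_j)_{j\geq1}$ be dense in the unit circle. Choose smooth $1$-periodic functions $H_j$, $r_j$ and $\Gamma_j$ as follows. The function $H_j$ takes values in $[0,1]$, equals $1$ on some interval, and has mean $\bar H_j\leq2^{-j}$. The function $r_j\geq0$ has mean $1$ and is supported in $\{H_j=1\}$. Finally, $\Gamma_j''=H_j-\bar H_j$.

Starting from $a_0:=1$, and writing $s_j(x):=k_j\langle\nu_j,x\rangle$, define recursively
\[
u_j:=\frac{a_{j-1}}{2k_j^2}\,\Gamma_j(s_j),\qquad
a_j:=a_{j-1}\big(1-\tfrac12H_j(s_j)\big),\qquad
w_j:=r_j(s_j),\qquad
U_j:=\sum_{i\leq j}u_i .
\]
All these functions have bounded derivatives of every order. As $k_j\to\infty$ with the earlier choices fixed,
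\[
\nabla^2u_j=\tfrac12a_{j-1}\big(H_j(s_j)-\bar H_j\big)\nu_j\nu_j^\top+O(1/k_j)
\]
uniformly. We may therefore choose $k_j\geq j\,(1+\|U_{j-1}\|_{C^3}+\|a_{j-1}\|_{C^1})$ so large that
\begin{equation}\label{eq:laminate}
\|u_j\|_{C^1}\leq2^{-j},\qquad
\big\|\nabla^2u_j-(a_{j-1}-a_j)\nu_j\nu_j^\top\big\|\leq2^{-j}\quad\text{on }\R^2 .
\end{equation}
The $a_j$ decrease to a function $a_\infty\geq0$, so $\sum_j\|\nabla^2u_j(x)\|\leq2$ for all $x$. Hence $u:=\sum_ju_j$ has a $2$-Lipschitz gradient and weak Hessian $\sum_j\nabla^2u_j$. On any ball, the integral of $H_j(s_j)$ is $O(2^{-j})$. Thus $\sum_jH_j(s_j)<\infty$, and consequently $a_\infty>0$, almost everywhere.

The function $r_j-1$ has a primitive bounded by $1$, whence
\begin{equation}\label{eq:equi}
\Big|\int\zeta\,(w_j-1)\,dx\Big|\leq\frac1{k_j}\int\|\nabla\zeta\|\,dx\qquad\text{for }\zeta\in C_c^1(\R^2).
\end{equation}
In particular, the $w_j$ converge as required in Proposition~\ref{prop:strips}. For a unit vector $\nu$, \eqref{eq:laminate} gives, almost everywhere on the support of $w_j$,
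\[
\partial_\nu^2u\geq\partial_\nu^2U_{j-1}+\tfrac12a_{j-1}\langle\nu,\nu_j\rangle^2-2^{1-j}.
\]
Multiply by $\chi w_j$, where $0\leq\chi\in C_c^\infty(\R^2)$ is not identically zero, and integrate. By \eqref{eq:equi} and the choice of $k_j$, replacing $w_j$ by $1$ on the right-hand side causes an error $O(1/j)$. Along any subsequence with $\nu_j\to\nu$, dominated convergence yields
\begin{equation}\label{eq:excess}
\liminf\int\chi w_j\,\partial_\nu^2u\,dx\geq\int\chi\,\partial_\nu^2u\,dx+\frac12\int\chi a_\infty\,dx>\int\chi\,\partial_\nu^2u\,dx .
\end{equation}

Now set $f(x):=\frac12\|x\|^2-\frac\varepsilon2u(x_1,x_2)$, which satisfies the stated Hessian bounds. Suppose that $f\in\Ecnt(\bar x)$. Restricting to the coordinate plane through $\bar x$, we may assume $d=2$. Take a representation on $V$ with countable index sets, define $\psi_\xi$ by \eqref{eq:psi}, and fix $\chi$ as above with support in $\inter V$.

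For each unit vector $\nu$, let $j_i(\nu)$ be the least $j\geq i$ with $\|\nu_j-\nu\|<1/i$. Consider the pairs $(\xi,\nu)$ such that
\[
\liminf_{i\to\infty}\int\chi w_{j_i(\nu)}\,d(\partial_\nu^2\psi_\xi)\geq\int\chi\,d(\partial_\nu^2\psi_\xi).
\]
They form a measurable set, as one sees by moving the derivatives onto the test functions. By Proposition~\ref{prop:strips}, for almost every $\xi$ only countably many $\nu$ fail. Fubini's theorem provides one $\nu$ for which the inequality holds almost surely. All the integrals are nonnegative, so Fatou's lemma gives
\[
\liminf_{i\to\infty}\int\chi w_{j_i(\nu)}\Big(1+\lambda-\frac\varepsilon2\partial_\nu^2u\Big)dx
\geq\int\chi\Big(1+\lambda-\frac\varepsilon2\partial_\nu^2u\Big)dx .
\]
Since $\int\chi w_j\,dx\to\int\chi\,dx$, this contradicts \eqref{eq:excess}.
\end{proof}

\section{Approximation by expectations of finite envelopes}\label{sec:rate}

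We now measure how far expectations of envelopes with $m$ indices can be from a convex function. Since the number of scenarios is unlimited, we need an inequality that survives averaging. We derive it from the following fact: below the scale $m^{-1/d}$, a maximum of $m$ nearly affine functions is, in most places, nearly flat in some direction. Throughout this section, $d\geq2$.

\begin{lemma}\label{lem:flat}
Let $\psi$ be a convex function on $\B_4(0)$ that is a maximum of $m$ functions $g_i$ with $\beta$-Lipschitz gradients, and put $M:=\Delta\psi(\B_4(0))$. Let $\eta\in(0,1)$, $s:=\eta^3m^{-1/d}$ and $\psi_s:=\psi*\theta_s$. If $\beta\leq\eta M$, then the smallest eigenvalue $\kappa(x)$ of $\nabla^2\psi_s(x)$ satisfies
\[
\int_\B\kappa\,dx\leq C\eta^{1/d}M .
\]
\end{lemma}

\begin{proof}
The case $M=0$ is trivial, so we normalize $M=1$. After subtracting a linear function, Lemma~\ref{lem:osc} gives $\|\nabla\psi_s\|\leq C$ on $\B$. By convexity, $\nabla\psi_s$ is injective on the set where $\nabla^2\psi_s$ is invertible. The area formula and H\"older's inequality thus give, for every measurable $A\subset\B$,
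\begin{equation}\label{eq:area}
\int_A\kappa\,dx\leq|A|^{1-1/d}\Big(\int_A\det\nabla^2\psi_s\,dx\Big)^{1/d}\leq|A|^{1-1/d}\,|\nabla\psi_s(A)|^{1/d}.
\end{equation}
We will split $\B$ into a set of small measure and a set with small gradient image.

Put $r:=\eta m^{-1/d}$. Let $A_1$ be the union of those sets $\{x\in\B:\psi(x)=g_i(x)\}$ whose diameter is less than $2r$. Then $|A_1|\leq Cmr^d\leq C\eta$. Let $A_2$ be the set of $x\in\B$ where $\psi$ is not differentiable or $\|\nabla\psi_s(x)-\nabla\psi(x)\|>\eta r$. The translation estimate for maps of bounded variation gives $\int_\B\|\nabla\psi_s-\nabla\psi\|\,dx\leq sM=\eta^2r$. Hence $|A_2|\leq\eta$.

Let $x\in Z:=\B\setminus(A_1\cup A_2)$ and $p:=\nabla\psi_s(x)$. Some piece $g_i$ is active both at $x$ and at a point $x'\in\B$ with $\|x'-x\|\geq r$. The vectors $\nabla g_i(x)=\nabla\psi(x)$ and $\nabla g_i(x')\in\partial\psi(x')$ both lie in $\B_t[p]$, where
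\[
t:=2\eta\|x'-x\|\geq\eta r+\beta\|x'-x\| .
\]
Consider the convex $1$-Lipschitz function $\psi^*(q):=\max_{y\in\B}\{\langle q,y\rangle-\psi(y)\}$. We have just shown that $x,x'\in\partial\psi^*(\B_t[p])$. By Lemma~\ref{lem:osc},
\[
\Delta\psi^*(\B_{2t}(p))\geq ct^{d-1}\|x'-x\|\geq c\,t^d/\eta .
\]
The balls $\B_{2t}(p)$ so obtained cover $\nabla\psi_s(Z)$. As $t\leq4$, they lie in a ball of radius $C$, whose $\Delta\psi^*$-measure is at most $C$ because $\psi^*$ is $1$-Lipschitz. Vitali's covering lemma yields $|\nabla\psi_s(Z)|\leq C\eta$.

Applying \eqref{eq:area} to $Z$ and to $A_1\cup A_2$, we obtain $\int_\B\kappa\,dx\leq C(\eta^{1/d}+\eta^{1-1/d})$. This proves the lemma, since $d\geq2$.
\end{proof}

A function that is flat in a direction $e$ can oscillate only at frequencies orthogonal to $e$. The next proposition quantifies this principle, which is familiar from compensated compactness \cite{Tartar}. What matters is that the coefficient of $M$ does not depend on the number of frequencies. Fix $\chi\in C_c^\infty(\B_1(0))$ with $0\leq\chi\leq1$ and $\int\chi\,dx>0$.

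\begin{proposition}[Oscillations of finite envelopes]\label{prop:fourier}
Let $\Omega\subset\R^d$ be a finite set in which any $d$ distinct vectors are linearly independent. There is $K=K(\Omega,\chi)$ such that the following holds. If $\psi$ is a convex function on $\B_4(0)$ that is a maximum of $m$ functions with $\beta$-Lipschitz gradients, and $M:=\Delta\psi(\B_4(0))$, then
\[
\sum_{\omega\in\Omega}\Big|\int\chi(y)\,e^{\mathrm ik\langle\omega,y\rangle}\,\Delta\psi(dy)\Big|\leq dM+K\beta
\qquad\text{for all }k\geq Km^{1/d}.
\]
\end{proposition}

\begin{proof}
In this proof $C$ may depend on $\Omega$ and $\chi$. Let $\eta\in(0,1)$, to be chosen below. If $\beta>\eta M$, the sum is at most $(\#\Omega)\beta/\eta$, which suffices once $K\geq\#\Omega/\eta$. So assume $\beta\leq\eta M$, and let $s$, $\psi_s$ and $\kappa$ be as in Lemma~\ref{lem:flat}.

Write $\mu:=\Delta\psi$ and $D^2\psi=B\mu$, where $B\succeq0$ has trace one. For $x\in\B$, set
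\[
\zeta_{x,\omega}(y):=\theta_s(y-x)e^{\mathrm ik\langle\omega,y\rangle},\qquad
I_\omega(x):=\int\zeta_{x,\omega}\,d\mu .
\]
Since $|\chi*\theta_s-\chi|\leq Cs$, the sum in the statement is at most $\int_\B\sum_\omega|I_\omega|\,dx+CsM$.

Fix $x\in\B$, and let $e$ be a unit eigenvector of $\nabla^2\psi_s(x)$ with eigenvalue $\kappa(x)$. For every test function $\zeta$,
\[
\int\partial_e\zeta\,d\mu=\int\langle\nabla\zeta,Be\rangle\,d\mu,
\]
because both sides equal $\int\psi\,\partial_e\Delta\zeta\,dy$. Apply this to $\zeta_{x,\omega}$. Using $|\langle\omega,Be\rangle|\leq\|\omega\|\langle e,Be\rangle^{1/2}$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:local}
|\langle\omega,e\rangle|\,|I_\omega(x)|\leq\|\omega\|\big(\kappa(x)\Delta\psi_s(x)\big)^{1/2}+\frac2k\int\|\nabla\theta_s(y-x)\|\,\mu(dy).
\end{equation}
By the hypothesis on $\Omega$ and compactness of the sphere, there is $\gamma>0$ such that, for every unit vector $e$, at most $d-1$ frequencies satisfy $|\langle\omega,e\rangle|<\gamma$. For those we use $|I_\omega(x)|\leq\Delta\psi_s(x)$, and for the others we use \eqref{eq:local}. Since $\int_\B\Delta\psi_s\,dx\leq M$, it follows that
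\[
\int_\B\sum_\omega|I_\omega|\,dx\leq(d-1)M+C\Big(M\int_\B\kappa\,dx\Big)^{1/2}+\frac{CM}{ks}.
\]
By Lemma~\ref{lem:flat}, the sum in the statement is at most
\[
\Big(d-1+C\eta^{1/(2d)}+C\eta^3+\frac C{K\eta^3}\Big)M .
\]
It remains to choose $\eta$ small and then $K$ large.
\end{proof}

Let $\mathcal K$ be the set of convex $1$-Lipschitz functions on $\R^d$. Let $\mathcal M(m,\lambda)$ be the set of envelopes on $\B$ with at most $m$ indices and modulus $\lambda$. Let $\mathcal A(m,\lambda)\supset\mathcal M(m,\lambda)$ be the set of functions having a representation on $\B$ with at most $m$ indices and expected modulus at most $\lambda$.

\begin{theorem}[Exact order of approximation]\label{thm:rate}
Let $d\geq2$. There are $c,C,\lambda_*>0$, depending only on $d$, such that the following assertions hold for every $m\geq1$.
\begin{enumerate}[label=(\alph*)]
\item There is $f_m\in C^\infty(\R^d)$ with $0\preceq\nabla^2f_m\preceq2I$, and with $|f_m|\leq14$ and $\|\nabla f_m\|\leq6$ on $\B_5[0]$, such that
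\[
\|F-f_m\|_{L^1(\B_5[0])}\geq c\,m^{-2/d}
\]
whenever $F$ has a representation on $\B_5[0]$ with at most $m$ indices and expected modulus at most $\lambda_*$.
\item For every $\lambda\geq0$,
\[
\frac{c\,m^{-2/d}}{1+\lambda}
\leq\sup_{f\in\mathcal K}\inf_{F\in\mathcal A(m,\lambda)}\|f-F\|_{L^\infty(\B)}
\leq\sup_{f\in\mathcal K}\inf_{F\in\mathcal M(m,\lambda)}\|f-F\|_{L^\infty(\B)}
\leq\frac{C\,m^{-2/d}}{1+\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (a). For an integer $J\geq d$, let $\Omega$ consist of the vectors $\omega_j:=(1,j,\dots,j^{d-1})$, $1\leq j\leq J$. Any $d$ of them are linearly independent. Given signs $\epsilon_j$, put
\[
v(x):=-\sum_{j=1}^J\frac{\epsilon_j}{\|\omega_j\|^2}\cos\langle\omega_j,x\rangle,
\qquad
q(x):=\Delta v(x)=\sum_{j=1}^J\epsilon_j\cos\langle\omega_j,x\rangle .
\]
The signs can be chosen so that $\|\nabla^2v\|\leq S:=C\sqrt{J\log J}$ everywhere, by the argument of Salem and Zygmund \cite{SZ}. Indeed, each entry of $\nabla^2v$ is a sum of $J$ terms bounded by one, is $2\pi$-periodic, and is $CJ^d$-Lipschitz. One draws the signs at random and applies Hoeffding's inequality on a $J^{-d}$-net of the period cube, which has at most $CJ^{d^2}$ points.

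Take $K\geq1$ from Proposition~\ref{prop:fourier}, let $k:=Km^{1/d}$, and define
\[
f_m(x):=\frac12\|x\|^2+\frac{v(kx)}{Sk^2},
\qquad
T(F):=\int F(x)\,\Delta\big[\chi(x)q(kx)\big]\,dx .
\]
Then $0\preceq\nabla^2f_m\preceq2I$ and $T(f_m)=\int\chi(x)q(kx)\big(d+q(kx)/S\big)\,dx$. The functions $q$ and $q^2$ have means $0$ and $J/2$. After enlarging $K$ in terms of $J$, the remaining bounds on $f_m$ hold, and
\begin{equation}\label{eq:target}
T(f_m)\geq\frac J{4S}\int\chi\,dx,\qquad\big|T\big(\tfrac12\|\cdot\|^2\big)\big|\leq1 .
\end{equation}

Set $\lambda_*:=1/(2K)$, and let $F$ be as in (a), with expected modulus $\lambda\leq\lambda_*$. We may assume $\|F-f_m\|_{L^1(\B_5[0])}\leq1$. Define $\psi_\xi$ by \eqref{eq:psi}, and fix $0\leq\zeta\in C_c^\infty(\B_5(0))$ equal to one on $\B_4(0)$. Since $\Delta f_m\leq2d$,
\[
\E\,\Delta\psi_\xi(\B_4(0))\leq\int(F-f_m)\Delta\zeta\,dx+\int\zeta\,(\Delta f_m+\lambda d)\,dx\leq C_0,
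\]
where $C_0$ does not depend on $J$. Proposition~\ref{prop:fourier} gives $T(\psi_\xi)\leq d\,\Delta\psi_\xi(\B_4(0))+2K\varrho(\xi)$. Taking expectations and using \eqref{eq:target}, we find $T(F)\leq dC_0+2$.

As $J/S\to\infty$, we can fix $J=J(d)$ so that $T(f_m)\geq dC_0+3$. Then
\[
1\leq T(f_m-F)\leq Ck^2\|F-f_m\|_{L^1(\B_5[0])},
\]
which proves (a).

For the lower bound in (b), extend the restriction of $f_m$ to $\B_5[0]$ to a convex $6$-Lipschitz function $\bar f$ on $\R^d$. Let $h:=\lambda_*/(6(1+\lambda))\leq1/5$ and $f(x):=\frac h6\bar f(x/h)\in\mathcal K$. If $F\in\mathcal A(m,\lambda)$, then $y\mapsto\frac6hF(hy)$ has a representation on $\B_5[0]$ with at most $m$ indices and expected modulus at most $6h\lambda\leq\lambda_*$. By (a), $\|F-f\|_{L^\infty(\B)}\geq chm^{-2/d}$.

For the upper bound, let $f\in\mathcal K$. We recall the argument of \cite{Dudley,BI}. For $n\geq1$, the set $\{x+p:x\in\B,\ p\in\partial f(x)\}\subset\B_2[0]$ contains a $Cn^{-1/d}$-net of at most $n$ points $x_i+p_i$. The affine minorants $\ell_i:=f(x_i)+\langle p_i,\cdot-x_i\rangle$ satisfy, for $p\in\partial f(x)$,
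\[
f(x)-\ell_i(x)\leq\langle p-p_i,x-x_i\rangle\leq\tfrac14\|(x+p)-(x_i+p_i)\|^2 .
\]
By scaling, on any ball of radius $h$ the function $f$ is within $Chn^{-2/d}$ of the maximum of $n$ affine functions that support it at points of that ball. This settles the case $\lambda\leq1$.

For $\lambda>1$, let $h:=C_1/\lambda$, with $C_1$ a large dimensional constant, and let $\tilde f:=f*\theta_h-h$. Then $f-2h\leq\tilde f\leq f$, $\|\nabla\tilde f\|\leq1$ and $\|\nabla^2\tilde f\|\leq C/h$. If $m<2^d$, take $F=\tilde f$. Otherwise let $n:=\lfloor m/2^d\rfloor$, tile $\R^d$ by cubes $Q$ of side $h$, and color the cubes by the $2^d$ parities of their positions. Choose cutoffs $0\leq\chi_Q\leq1$ that equal one on $Q$, are supported in the concentric cube of side $3h/2$, and satisfy $\|\nabla^j\chi_Q\|\leq Ch^{-j}$ for $j=1,2$. Let $\ell_{Q,1},\dots,\ell_{Q,n}$ be the minorants just constructed for the ball circumscribed about $Q$. For each color $a$ and each $i\leq n$, set
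\[
g_{a,i}:=\tilde f+\sum_{Q\text{ of color }a}\chi_Q\,(\ell_{Q,i}-\tilde f).
\]
The supports in this sum are disjoint, so $g_{a,i}\leq f$. On each of them $|\ell_{Q,i}-\tilde f|\leq Ch$ and $\|\nabla(\ell_{Q,i}-\tilde f)\|\leq2$, so $\|\nabla^2g_{a,i}\|\leq C/h\leq\lambda$. Finally, $g_{a,i}=\ell_{Q,i}$ on each cube $Q$ of color $a$. Hence $F:=\max_{a,i}g_{a,i}$ belongs to $\mathcal M(m,\lambda)$ and satisfies $0\leq f-F\leq Chn^{-2/d}$.
\end{proof}

\section{Applications in optimization and convex geometry}\label{sec:app}

\subsection{Two-stage programs with linear recourse}

Consider the second-stage value
\[
\varphi_\xi(x):=\min\big\{\langle q_\xi,y\rangle:W_\xi y=h_\xi-T_\xi x,\ y\in\R_+^{n(\xi)}\big\},
\]
where all the data, including their sizes, may be random. We assume that $\varphi$ is finite on the ball under consideration and integrable at each of its points.

\begin{corollary}
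Let $d\geq2$. The function $f$ of Theorem~\ref{thm:countable} does not coincide on any ball with $f_0+\Intf{\varphi}$, for any linear recourse model and any $C^2$ first-stage cost $f_0$. Moreover, for each $n$ there is a function in $\mathcal K$ at uniform distance at least $c\,2^{-2n/d}$ on $\B$ from every $\Intf{\varphi}$ with $n(\xi)\leq n$.
\end{corollary}

\begin{proof}
The function $\varphi_\xi$ is convex and polyhedral. Each possible support of a basic optimal solution determines one affine function of $x$. So $\varphi_\xi$ is an envelope with modulus zero and at most $2^{n(\xi)}$ indices. Apply Theorem~\ref{thm:countable} and Theorem~\ref{thm:rate}(b).
\end{proof}

\subsection{Partial-label regression}

Replacing $\varphi$ by $-\varphi$ transfers all our results to upper-$C^2$ integrands. The optimistic loss $\varphi_\xi(x)=\frac12\dist(G_\xi(x),S(\xi))^2$ is one of these. Under the hypotheses of \cite[Proposition~6.1]{AJPT}, including those of its part (d) with $p=1$, it has an integrable modulus and an index set contained in the candidate set $S(\xi)$.

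\begin{example}[A risk that needs uncountably many labels]
Let $f$ be as in Theorem~\ref{thm:countable}, and let $V$ be a closed ball. For any constant $b$, the function $\|\cdot\|^2-f+b$ is strongly convex and has a Lipschitz gradient. It is not the expected loss on $V$ of any such model with countable candidate sets, since otherwise $f$ would belong to $\Ecnt$ at the center of $V$. For large $b$, however, it is the loss of a single observation with a linear model. Take $G(x)=(\sqrt2\,x,0)$, and let $S$ consist of the points $(y,s)$ with
\[
y=\nabla f(z)/\sqrt2,\qquad s^2=2\big(b+\langle\nabla f(z),z\rangle-f(z)\big)-\|y\|^2,\qquad z\in V .
\]
Then $\frac12\dist(G(x),S)^2=\|x\|^2+b-\max_{z\in V}\{f(z)+\langle\nabla f(z),x-z\rangle\}$, which equals $\|x\|^2-f(x)+b$ on $V$.
\end{example}

\subsection{Minkowski sums of polytopes}

Let $\mathcal S_m$ be the family of finite Minkowski sums of polytopes in $\R^n$, each with at most $m$ vertices. The number of summands is unrestricted. Shephard's theorem \cite{Shephard64} implies that $\mathcal S_m$ is not dense for the Hausdorff distance $d_H$ when $n\geq3$. We obtain the order of the gap.

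\begin{corollary}
For $n\geq3$ there are $c_n,C_n>0$ such that, for all $m\geq1$,
\[
c_n\,m^{-2/(n-1)}\leq\sup_A\inf_{P\in\mathcal S_m}d_H(A,P)\leq C_n\,m^{-2/(n-1)},
\]
where $A$ ranges over the nonempty compact convex subsets of the unit ball.
\end{corollary}

\begin{proof}
A single polytope with at most $m$ vertices achieves the upper bound \cite{BI}. For the lower bound, let $d:=n-1$, and let $A$ be the convex hull of the points
\[
\big(\nabla f_m(z),\ f_m(z)-\langle\nabla f_m(z),z\rangle\big),\qquad z\in\B_5[0].
\]
This set lies in the ball of radius $50$, and its support function satisfies $h_A(x,1)=f_m(x)$ on $\B_5[0]$. If $P=P_1+\dots+P_N\in\mathcal S_m$, then $h_P(\cdot,1)$ is the average of the functions $Nh_{P_i}(\cdot,1)$, each a maximum of at most $m$ affine functions. Also, $|h_A(x,1)-h_P(x,1)|\leq\sqrt{26}\,d_H(A,P)$ on $\B_5[0]$. Theorem~\ref{thm:rate}(a) gives $d_H(A,P)\geq cm^{-2/d}$, and we divide $A$ by $50$.
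\end{proof}

\section{Concluding comments}

As soon as there are two decision variables, the general compact index set in the definition of a lower-$C^2$ integrand cannot be replaced by additional randomness. Exact representation may require uncountably many indices. For worst-case approximation, $m$ pieces per scenario are worth no more, up to a constant, than $m$ pieces in total.

We have not characterized the classes $\mathcal E_m$, $\Efin$ or $\Ecnt$ intrinsically, nor tracked the dependence of our constants on the dimension. It also remains open whether every inclusion $\mathcal E_m\subset\mathcal E_{m+1}$ stays strict among functions with Lipschitz gradient.

\end{document}
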